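# The Thermodynamic Limit of the Lattice QCD Dirac Spectrum at Nonzero Chemical Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the complex eigenvalues of the staggered Dirac operator at real chemical potential have a limiting distribution on growing tori. It is the distribution obtained from the generating function with conjugate quarks when the regulator is removed after the thermodynamic limit. The gauge group is U(N), or SU(N) with N ≥ 3, at fixed N, and at least two sides of the lattice tend to infinity. We assume that the gauge fields follow a probability measure that has bounded one-link conditional densities and converges locally to an ergodic state. This includes quenched four-dimensional SU(3) theory, at zero and nonzero temperature, at every coupling where the translation invariant Gibbs state is unique. At these couplings, and for masses off the imaginary axis, the replica limit also commutes with the thermodynamic limit, from both the fermionic and the bosonic side. No random mass or other noise is added to the operator.

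## I. INTRODUCTION

A chemical potential allows the eigenvalues of the Euclidean Dirac operator D to move off the imaginary axis. Their distribution has been studied since the first quenched simulations [1], because the quenched theory changes its behavior when the quark mass enters the cloud of eigenvalues [2,3]. Most analytical information about this cloud comes from one device. A valence quark of mass z is paired with a conjugate quark of mass z\*, and the free energy of the pair is differentiated with respect to both masses [3–5].

Akemann, Osborn, Splittorff and Verbaarschot [6], building on [7,8], expressed the microscopic spectral density in terms of partition functions with such fermionic and bosonic pairs. The bosonic pair must be regularized by a term ε that mixes the quark with its conjugate, and their factorization formula comes from the singularity at ε = 0. In a solvable matrix model this regulator can be removed at finite volume. In a gauge theory the natural order is the opposite one. Only for ε > 0 is the free energy of the pair a uniform limit of local observables, and so determined by the infinite-volume state. This raises a basic question: if the regulator is removed last, does the generating function still describe the eigenvalues?

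For a non-normal operator it need not. With open boundary conditions in time, the chemical potential can be removed by a similarity transformation, so all eigenvalues stay on the imaginary axis. Yet at zero temperature the regularized free energy has the same limit as on the torus. A vanishing fraction of exponentially small singular values is enough to displace the whole spectrum.

The measure obtained by removing the regulator last is known as the Brown measure [9]. Eigenvalues converge to it if a small random matrix is added to the operator [10,11]. Without such noise, convergence has been proved for one-dimensional chains with a random potential [12] and for many ensembles of large matrices. The latter include sums of Haar unitaries [13,14] and, recently, polynomials in Gaussian matrices [15,16]. For lattice operators with periodic boundary conditions, convergence is stated as an expectation in [17]. We know of no earlier proof for a gauge theory in more than one dimension at a fixed number of colors.

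Gauge fields are a weak source of randomness for this purpose. One link matrix governs both the forward and the backward hop. A color singlet pair that crosses a link in both directions is therefore independent of it, and such terms can cancel against terms that do not use the link at all. For SU(N), a baryon crossing the link is independent of it as well. In addition, different links are correlated.

In this paper we show that the two limits nevertheless commute, under the assumptions stated in the abstract. We cut the lattice into large blocks separated by thin corridors. We then show that a suitable choice of the corridor links alone makes the determinant as large as the regularized generating function predicts. Two arguments are specific to gauge fields. First, blocks with diagonal faces can be surrounded by closed quark lines, which isolate the required term of the determinant. Second, for N ≥ 3 a link in SU(N) can replace a link in U(N) at a bounded cost.

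The other tools have a history. Finite sections are used to compute infinite-volume determinants in [18]. The convex dependence of the free energy on an imaginary vector potential is familiar from dimer models and non-Hermitian band theory [19,20]. Our comparison of boundary conditions follows the pattern of stochastic homogenization [21], with a scale chosen as in quantitative differentiation [22]. We extract coefficients by Gurvits' capacity method for stable polynomials [23,24]. The picture of the staggered determinant in terms of quark lines is that of [25].

In section II we define the generating function and state the main theorems. Section III treats free boundary conditions. In section IV we decompose the torus into blocks, and in section V we join the blocks with gauge fields. Section VI completes the proof and contains the applications. Conclusions are drawn in section VII, and three algebraic estimates are proved in the appendices.

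## II. THE SPECTRAL DENSITY FROM THE REGULARIZED GENERATING FUNCTION

The lattice is

$$\Lambda=\mathbb Z_{L_1}\times\cdots\times\mathbb Z_{L_d}\times F,\qquad d\ge2,\qquad V=|\Lambda|.$$

Here F is either a point or a fixed time circle $\mathbb Z_{N_t}$ with $N_t\ge4$. All sides are even. The thermodynamic limit means $\min_iL_i\to\infty$, with arbitrary aspect ratios. QCD at zero temperature has d = 4 with F a point, and QCD at nonzero temperature has d = 3 with F a circle.

The links take values in G = U(N) with N ≥ 1, or in G = SU(N) with N ≥ 3. The staggered operator has the N × N blocks

$$D_{x,x+\hat\nu}=\eta_\nu(x)\,e^{\mu_{\hat\nu}}\,U_\nu(x),\qquad D_{x+\hat\nu,x}=-\eta_\nu(x)^*e^{-\mu_{\hat\nu}}\,U_\nu(x)^{-1}.\tag{1}$$

For a unit vector v we put $\mu_v=\pm\mu$ if v points forward or backward in time, and $\mu_v=0$ otherwise. The chemical potential μ is real. The factors η are the staggered signs, together with the boundary phases. On a region that does not wind around the d large directions, a translation changes η only by a diagonal unitary conjugation. The eigenvalues $z_k$ of D lie in a fixed disc and occur in pairs $\pm z_k$.

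The links are distributed according to probability measures $\mathbb P_\Lambda$ that are invariant under $\mathbb Z^d$. A *local function* is a continuous function of finitely many links. We make two assumptions.

**(A)** Given all other links, each link has a conditional density with respect to Haar measure, bounded by a constant κ independent of Λ.

**(B)** The expectations $\langle\cdot\rangle_\Lambda$ of local functions converge to the expectations $\langle\cdot\rangle$ in a state ℙ that is ergodic under $\mathbb Z^d$.

We write $\bar\xi$ for the average of ξ over the translations of the torus. For every local function,

$$\big\langle|\bar\xi-\langle\xi\rangle|\big\rangle_\Lambda\to0.\tag{2}$$

Indeed, by translation invariance the left side is at most the same quantity with $\bar\xi$ replaced by an average over a fixed cube. For a large cube this is small by (B) and the ergodic theorem.

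Put A = D + z. The generating function and its regularized version are

$$u(z)=\frac1V\log|\det A|,\qquad u_\epsilon(z)=\frac1{2V}\log\det\begin{pmatrix}\epsilon&A\\-A^\dagger&\epsilon\end{pmatrix}=\frac1{2V}\operatorname{Tr}\log(AA^\dagger+\epsilon^2).\tag{3}$$

For ε > 0 the logarithm can be approximated uniformly by polynomials. Hence $u_\epsilon$ is uniformly close to the average of a local function, and by (2) it converges in mean to a constant $f_\epsilon(z)$. We define

$$f(z)=\lim_{\epsilon\downarrow0}f_\epsilon(z),\qquad \rho=\frac2\pi\,\partial_z\partial_{z^*}f ,\tag{4}$$

with derivatives in the sense of distributions. Then ρ/N is the Brown measure of the infinite-volume operator.

**Theorem 1.** *Let d ≥ 2, let G be U(N) or SU(N ≥ 3), let μ be real, and assume (A) and (B). For every z with Re z ≠ 0,*

$$\big\langle|u(z)-f(z)|\big\rangle_\Lambda\to0 .$$

*For every continuous function χ on ℂ,*

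$$\Big\langle\Big|\frac1V\sum_k\chi(z_k)-\int\chi\,d\rho\Big|\Big\rangle_\Lambda\to0 .$$

Since $u\le u_\epsilon$, the difficulty is a lower bound on the determinant. We will obtain it from the following statement about individual configurations.

**Theorem 2.** *Let d, G and μ be as above, let ℙ be ergodic, and let Re z ≠ 0 and α > 0. There is a local function ξ ≥ 0 with ⟨ξ⟩ ≤ α and the following property. Every sufficiently large torus contains a fixed set S of at most αV links such that, for every gauge configuration,*

$$\frac1V\log\max_{U_S\in G^S}|\det(D+z)|\ \ge\ f(z)-\alpha-\bar\xi .\tag{5}$$

*The maximum is over the links in S, with the other links held fixed.*

Sections III–V prove Theorem 2. Constants c depend only on N, d, F, μ, z and κ.

## III. GENERATING FUNCTIONS WITH FREE BOUNDARY CONDITIONS

For a set X of sites, $\hat X$ denotes the set of pairs (site, color) over X, and $X^+$ denotes X together with its neighbors. We write A[I,J] for the submatrix with rows I and columns J.

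For a real function φ on the sites, let

$$A^\phi_{xy}=e^{\phi(y)-\phi(x)}A_{xy},\qquad a_x(\phi)=\max_{y\in\{x\}^+}\big(\phi(y)-\phi(x)\big)\ \ge0 .$$

For a set J of indices, φ(J) is the sum of φ over their sites, counted with multiplicity. Let $e^{2H_X(\phi)}$ be the Gram determinant of the rows $\hat X$ of $A^\phi$. By the Cauchy–Binet formula,

$$e^{2H_X(\phi)}=\sum_{|J|=N|X|}\big|\det A[\hat X,J]\big|^2\,e^{2\phi(J)-2\phi(\hat X)} .\tag{6}$$

Thus $H_X$ is convex in φ. Fischer's inequality for Gram determinants, and a direct computation for one site, give

$$H_{X\cup Y}\le H_X+H_Y\quad(X\cap Y=\emptyset),\qquad H_{\{x\}}(\phi)\le Na_x(\phi)+c_0 ,\tag{7}$$

where $c_0=\frac N2\log\big(|z|^2+(2d+2)e^{2|\mu|}\big)$.

Let v be one of the 2d unit vectors of $\mathbb Z^d$, and suppose that $X^+$ does not wind around the large directions. If we order the sites by their coordinate along v, the matrix $A[\hat X,\widehat{X+v}]$ is block triangular with diagonal blocks $A_{x,x+v}$. Keeping only this term of (6), we get

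$$H_X(\phi)\ge N\sum_{x\in X}\big(\phi(x+v)-\phi(x)+\mu_v\big).\tag{8}$$

Now take $Q_M=[0,M)^d\times F$ and $\ell_p(x)=p\cdot x$ with $p\in\mathbb R^d$. Under ℙ, the family $H_X(\ell_p)$ is stationary, subadditive, and bounded in modulus by a constant times |X|. For such a family in an ergodic state, the subadditive ergodic theorem [26] gives a nonrandom limit

$$g(p)=\lim_{M\to\infty}\frac{H_{Q_M}(\ell_p)}{|Q_M|}\qquad\text{in }L^1(\mathbb P).\tag{9}$$

A minor in (6) vanishes unless each row can be matched to a column at distance at most one. The functions in (9) are therefore N-Lipschitz in p for the maximum norm. It follows that the convergence is uniform on bounded sets of p, and that g is convex and N-Lipschitz.

We claim that g(0) = f(z). Let P project onto $\hat Q_M$ and let $K_\epsilon=AA^\dagger+\epsilon^2$. Jensen's inequality in an eigenbasis of $PK_\epsilon P$ gives

$$\log\det(PK_\epsilon P)\ge\operatorname{Tr}(P\log K_\epsilon).$$

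Taking expectations and letting ε ↓ 0 yields g(0) ≥ f(z). Conversely, $2H_{Q_M}(0)\le\log\det(PK_\epsilon P)$. By polynomial approximation, the expectation of the right side divided by $2|Q_M|$ tends to $f_\epsilon(z)$. This proves the claim and shows that f is finite.

Let j be a subgradient of g at 0. It plays the role of the mean quark current. The Lipschitz bound gives $\sum_i|j_i|\le N$, so there are numbers $j_v\ge0$ such that

$$j=\sum_vj_v\,v,\qquad\sum_vj_v=N,\qquad g(p)-j\cdot p\ge f(z)\quad\text{for all }p.\tag{10}$$

## IV. DECOMPOSITION OF THE TORUS INTO BLOCKS

### A. Blocks and corridors

For a center $o\in(\mathbb Z+\frac12)^2\times\mathbb Z^{d-2}$, the distance $|x-o|=\sum_{i\le d}|x_i-o_i|$ is a positive integer. For an integer R ≥ 1 we define a *block*, its *layers* and its *interior* by

$$B=\{x:|x-o|\le R\},\qquad B_k=\{x:|x-o|=R+k\},\qquad B^\circ=B\setminus B_0 .$$

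These sets extend over all of F. The neighbors of B° lie in B, and $B^+=B\cup B_1$. A link changes the layer by one unless it points along F or crosses one of the planes $x_1=o_1$, $x_2=o_2$. Since d ≥ 2, the shell $B_1\cup B_2$ is connected.

Fix δ > 0 and an integer K ≥ 10. Every sufficiently large torus contains a family of blocks with three properties:

- The radii are bounded in terms of δ and K.
- The blocks enlarged by 3K layers are disjoint and do not wind around the large directions.
- The *corridor* $\mathcal C=\Lambda\setminus\bigcup B$ has at most δV sites.

To construct it, use Vitali's covering theorem to fill all but δ/3 of the open unit cube with finitely many disjoint closed ℓ¹ balls. Scale this arrangement by a large factor, round the centers and radii, and put as many copies into the torus as fit.

Constants C may depend on δ and K, and constants $C_h$ on a further parameter h.

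Let $E_B$ be defined by (6) with the sum restricted to $J\supset\hat B^\circ$. Equivalently,

$$E_B(\phi)=\lim_{s\to\infty}H_B(\phi+s1_{B^\circ}).\tag{11}$$

It does not depend on the values of φ in B°, and it is nonincreasing in the values on $B_0$. It satisfies $E_B\le H_B$. It also satisfies (8), because $B+v\supset B^\circ$.

The blocks and the single corridor sites will be called *pieces*. For a corridor site we put $E_{\{x\}}=Na_x$. Our object of study is

$$\mathcal E(\phi)=\sum_BE_B(\phi)+N\sum_{x\in\mathcal C}a_x(\phi).$$

Averaging (8) over $v=\pm\hat1$ and summing along lines gives

$$E_B(\phi)\ge\frac N2\sum_{(b,y)}\big(\phi(y)-\phi(b)\big).\tag{12}$$

The sum runs over the links parallel to $\hat1$ that join $b\in B_0$ to $y\in B_1$. Each y occurs at most once. Therefore

$$\mathcal E(\phi)\ge\frac N2\sum_{x\in\mathcal C}a_x(\phi),\qquad 0\le\inf\mathcal E\le\mathcal E(0)\le c_0V.\tag{13}$$

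We subtract the contribution of the mean current from each piece:

$$\mathcal J_X(\phi)=\sum_{x\in X}\sum_vj_v\big(\phi(x+v)-\phi(x)\big),\qquad W_X=E_X-\mathcal J_X .$$

On the torus $\mathcal J_\Lambda=0$, so $\mathcal E=\sum_XW_X$. This is where periodicity enters. By (7), (8) and (10),

$$-N|\mu||X|\le W_X(\phi)\le C\big(1+\operatorname{osc}_{X^+}\phi\big),\tag{14}$$

where osc is the maximum minus the minimum.

### B. Cubes on which φ is nearly affine

We write ∇φ for the vector of forward differences.

**Lemma 3.** *For h, α > 0 there are γ > 0 and $M_0$ with the following property. Let Q be a translate of $Q_M$, with $M\ge M_0$, in a sufficiently large torus. Suppose that $\phi=\ell_p+\mathrm{const}+\psi$ on Q, where*

$$|p|\le h,\qquad\sum_Q|\nabla\phi|\le h|Q|,\qquad\sum_Q|\psi|\le\gamma M|Q| .\tag{15}$$

*Then*

$$\sum_{X:\,X^+\subset Q}W_X(\phi)\ge H_Q(\ell_p)-j\cdot p\,|Q|-c_0|\mathcal C\cap Q|-\alpha|Q| .$$

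*Proof.* We may drop the constant. All sums over pieces are restricted to $X^+\subset Q$.

We first truncate ψ. Fix a large integer n and put $\lambda_i=2^{-i}M/n$ for $1\le i\le n$. Let $\psi_i$ be ψ truncated to $[-\lambda_i,\lambda_i]$, and set it to zero outside Q. Call X *i-bad* if $|\psi|>\lambda_i$ somewhere on $X^+$. By (15) there are at most $C\gamma n2^n|Q|$ such pieces.

For a fixed piece, with $\omega=\operatorname{osc}_{X^+}\psi$, we have

$$\sum_{i:\ X\text{ is }i\text{-bad}}\operatorname{osc}_{X^+}\psi_i\le9\omega .$$

Indeed, the levels $\lambda_i\le2\omega$ contribute at most $\sum2\lambda_i\le8\omega$. A larger level contributes only if it lies between the minimum and the maximum of |ψ| on $X^+$. There is at most one such level, and it contributes at most ω.

The sum of ω over all pieces is at most $C_h|Q|$. Hence there is an i for which the oscillations of $\psi_i$ on the i-bad pieces add up to at most $C_h|Q|/n$. Put $\tilde\phi=\ell_p+\psi_i$ and $\lambda=\lambda_i\le M/n$. On pieces that are not i-bad, $W_X(\phi)=W_X(\tilde\phi)$. Using (14) on the others, we obtain

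$$\sum_XW_X(\phi)\ge\sum_XW_X(\tilde\phi)-C_h\big(\gamma n2^n+1/n\big)|Q| .\tag{16}$$

Next, choose the set J that gives the largest term of (6) for $H_Q(\ell_p)$. Every contributing set lies over $Q^+$ and differs from $\hat Q$ in $O(M^{d-1})$ indices. There are $e^{O(M^{d-1}\log M)}$ such sets. Since $|\psi_i|\le\lambda$,

$$\log\big|\det A^{\tilde\phi}[\hat Q,J]\big|\ge H_Q(\ell_p)-CM^{d-1}(\log M+\lambda).\tag{17}$$

Call a piece *regular* if $X^+\subset Q$ and, in the case of a block, $\hat X^\circ\subset J$. All but $CM^{d-1}$ sites of Q lie in regular pieces. Adding a constant s to $\tilde\phi$ on the interiors of the regular blocks does not change the minor in (17). We bound this minor by the Gram determinant of its rows and apply (7), splitting Q into the regular blocks and single sites. Letting s → ∞ and using (11), we find

$$\log\big|\det A^{\tilde\phi}[\hat Q,J]\big|\le\sum_XE_X(\tilde\phi)+c_0|\mathcal C\cap Q|+C_hM^{d-1}(1+\lambda).\tag{18}$$

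Here the blocks that are not regular have been restored to the sum by means of $E_B(\tilde\phi)\ge-C_h(1+\lambda)$, which follows from (8).

Finally, the differences of $\psi_i$ telescope, so

$$\Big|\sum_X\mathcal J_X(\tilde\phi)-j\cdot p\,|Q|\Big|\le C_hM^{d-1}(1+\lambda).$$

Together with (16)–(18), this proves the lemma with the error $C_h(\gamma n2^n+1/n+M^{-1}\log M)|Q|$. We choose first n, then γ and $M_0$. ∎

### C. The lower bound on the torus

**Proposition 4.** *For fixed δ and K and any α > 0, there is a local function ξ ≥ 0 with ⟨ξ⟩ ≤ α such that, for every configuration on a sufficiently large torus,*

$$\inf_\phi\mathcal E(\phi)\ge V\big(f(z)-c_0\delta-\alpha-\bar\xi\big).$$

*Proof.* By (13) we need only consider φ with $\sum_{\mathcal C}a_x(\phi)\le2c_0V/N$.

For each block let $m=\min_{B_1}\phi$. Replace φ by max(φ, m) on $B_0$ and by m on B°. This does not increase $E_B$, and it does not change $a_x$ for x in the corridor. On a link inside the corridor, $|\phi(x)-\phi(y)|\le a_x+a_y$. Since $B_1\cup B_2$ is connected, the oscillation of φ on $B^+$ is at most $2\sum_{B_1\cup B_2}a_x$. We may thus assume

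$$\sum_\Lambda|\nabla\phi|\le C_1V,$$

with $C_1$ independent of Λ, φ and the gauge field.

We look for a scale at which φ is nearly affine on most cubes. Take an integer r and scales $M_1,\dots,M_r$ with $M_k\ge r(1+M_1+\dots+M_{k-1})$. Let $\phi_0$ be the average of φ over F, and let $\phi_k(x)$ be the average of $\phi_{k-1}$ over $x+Q_{M_k}$.

Put $\Theta(p)=\sqrt{1+|p|^2}$. By convexity the torus average of $\Theta(\nabla\phi_k)$ is nonincreasing in k, and it lies between 1 and $1+C_1$. So there is a $k\le r$ at which it drops by at most $C_1/r$. Write $M=M_k$ and $p=p(x)=\nabla\phi_k(x)$. The drop is the torus average of

$$\Gamma(x)=\frac1{|Q_M|}\sum_{y\in x+Q_M}\big[\Theta(p+w_y)-\Theta(p)-\nabla\Theta(p)\cdot w_y\big],\qquad w_y=\nabla\phi_{k-1}(y)-p .$$

For $|p|\le h$, the bracket is at least $C_h^{-1}\min(|w_y|^2,|w_y|)$. By the Poincaré inequality on the cube, $\phi_{k-1}$ then differs from $\ell_p+\mathrm{const}$ by at most $C_hM(\Gamma+\sqrt\Gamma)$ on average over $x+Q_M$. In addition, the torus average of $|\phi-\phi_{k-1}|$ is at most $C(1+M_1+\dots+M_{k-1})\le CM/r$.

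Choose $h=2C_1/\alpha$, and take γ from Lemma 3. By Markov's inequality, the first two conditions in (15) fail for at most a fraction α of the cubes $x+Q_M$. The third fails for at most a further fraction $C_h/(\gamma\sqrt r)$. We fix r so that this is at most α.

Now define the local function

$$\xi=\sum_{k=1}^r\ \sup_{|p|\le h}\Big|\frac{H_{Q_{M_k}}(\ell_p)}{|Q_{M_k}|}-g(p)\Big| .$$

It is continuous because (8) bounds the Gram determinants away from zero. By (9), ⟨ξ⟩ ≤ α if $M_1$ is large enough. On a cube $Q=x+Q_M$ where (15) holds, Lemma 3 and (10) give

$$\frac1{|Q|}\sum_{X^+\subset Q}W_X(\phi)\ge f(z)-\xi_x-c_0\frac{|\mathcal C\cap Q|}{|Q|}-\alpha ,$$

where $\xi_x$ is the translate of ξ. On the other cubes the left side is at least −N|μ|.

We average over x. Each piece then receives a weight between $(1-C/M)/V$ and $1/V$. By the lower bound in (14), replacing these weights by 1/V costs at most C/M. Hence

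$$\mathcal E(\phi)/V\ge f(z)-\bar\xi-c_0\delta-c\alpha-C/M_1 .$$

Taking $M_1$ large and renaming α completes the proof. ∎

## V. JOINING THE BLOCKS WITH GAUGE FIELDS

Let S be the set of links with at least one end in the corridor. Then $|S|\le c\delta V$. We will turn the bound on inf 𝓔 into a Fourier coefficient of det A with respect to these links.

### A. Clearing one layer around each block

The layer $B_1$ will be needed for closed quark lines, so we first move the current out of it. Near a block with center o, define

$$\sigma(x)=x+\operatorname{sgn}(x_1-o_1)\,\hat1+\operatorname{sgn}(x_2-o_2)\,\hat2 .$$

This map is injective and sends $B_k$ into $B_{k+2}$. Every point of its image has $|x_1-o_1|\ge\frac32$ and $|x_2-o_2|\ge\frac32$. It maps neighbors to neighbors unless the link between them crosses one of the two central planes. Put

$$T=\bigcup_B\sigma(B_0),\qquad\mathcal C'=\mathcal C\setminus\Big(T\cup\bigcup_BB_1\Big).$$

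For φ defined on $\mathcal C'\cup T$ and $x\in\mathcal C'$, define $a'_x$ like $a_x$, but with y restricted to $\mathcal C'\cup T$. Let

$$\mathcal E'(\phi)=\sum_BE_B(\phi\circ\sigma)+N\sum_{x\in\mathcal C'}a'_x(\phi).$$

**Lemma 5.** $\inf\mathcal E'\ge\inf\mathcal E-cV/K$.

*Proof.* For $K\le n<2K$, let $\sigma_n$ equal σ on the layers $B_0,\dots,B_n$ of every block, and the identity on the rest of the corridor. For $x\in\mathcal C$ and a neighbor y, we join $\sigma_n(x)$ to $\sigma_n(y)$ by a shortest path. It has at most three steps. It is a single link except in two cases.

1. Exactly one of x and y is moved. The path then lies within the layers n − 5, …, n + 5.
2. Both are moved, and the link crosses a central plane $x_i=o_i$. The path is then straight. Its two inner sites have $|x_i-o_i|=\frac12$ and lie in a layer of index at least 2. They are not in the image of σ, and each of them determines the undirected link xy.

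In all cases the last site of the path lies in $\mathcal C'\cup T$ and the others lie in $\mathcal C'$.

For each $x\in\mathcal C$ with $a_x(\phi\circ\sigma_n)>0$, choose a neighbor y that attains the maximum. No link is chosen in both directions. The number $a_x(\phi\circ\sigma_n)$ is at most the sum of $a'_w(\phi)$ over the sites w of the corresponding path, omitting the last. A site outside the layers n − 5, …, n + 5 is used at most once, and any site is used at most c times. Averaging over n gives

$$\inf\mathcal E\le\mathcal E'(\phi)+\frac cK\sum_{\mathcal C'}a'_x(\phi).$$

By (12), $\mathcal E'\ge\frac N2\sum a'_x$. Thus $\inf\mathcal E\le(1+c/K)\inf\mathcal E'$, and the claim follows from (13). ∎

### B. An integer current

For sets $I_B,I'_B\subset\hat B_0$ of equal size, consider the minor

$$m_B=\det A[\hat B\setminus I_B,\ \hat B\setminus I'_B].$$

It does not depend on the links in S. Let i(b) and i′(b) be the numbers of indices of $I_B$ and $I'_B$ over the site b.

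**Lemma 6.** *For every configuration there are sets $I_B,I'_B$ with*

$$\sum_B\log|m_B|\ge\inf\mathcal E'-c|\mathcal C|,\tag{19}$$

*together with an integer current on S that has the following properties.*

*(a) Each link carries current in at most one direction.*

*(b) A site $b\in B_0$ emits i(b) units and absorbs i′(b) units.*

*(c) A corridor site x emits and absorbs the same number n(x) ≤ N of units, and n(x) = N on every layer $B_1$.*

*Proof.* Introduce variables $t_x=e^{2\phi(x)}$ for $x\in\mathcal C'\cup T$, and the polynomial

$$\mathcal P(t)=\prod_B\Bigg(\sum_{J\supset\hat B^\circ}\big|\det A[\hat B,J]\big|^2\prod_{(x,a)\in J\setminus\hat B^\circ}t_{\sigma(x)}\Bigg)\ \prod_{x\in\mathcal C'}\Bigg(\sum_{y\in\{x\}^+\cap(\mathcal C'\cup T)}t_y\Bigg)^{N}.$$

By construction, $\mathcal P(t)\prod_xt_x^{-N}\ge e^{2\mathcal E'(\phi)}$.

The polynomial 𝒫 is *stable*: it does not vanish when all its variables have positive imaginary part. This is clear for the linear factors. Each block factor is a nonzero coefficient of a polynomial $\det\sum_xt_xM_x$, where the $M_x$ are positive semidefinite with positive definite sum. Such a determinant is stable, and taking coefficients preserves stability (Appendix B).

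There are at most $|\mathcal C|$ variables, each of degree at most c. By (B1), the coefficient of $\prod_xt_x^N$ is at least $\exp(2\inf\mathcal E'-c|\mathcal C|)$. This coefficient is a sum of at most $e^{c|\mathcal C|}$ terms. A term is specified by a set $J_B$ for each block and by N steps from each $x\in\mathcal C'$, each to x itself or to a neighbor. We select the largest term.

Expand $\det A[\hat B,J_B]$ along its columns over $B_1$. Each such column has at most c nonzero entries. These have modulus at most $e^{|\mu|}$ and lie in rows over $B_0$. Again we select the largest term. It matches these columns to a set $I_B$ of rows. With $I'_B=\hat B\setminus J_B$, we obtain (19).

Whenever a row over b is matched to a column over y, add a step from σ(b) to σ(y). These two sites are neighbors, because b and y lie in different layers. Since every variable has exponent N, each site of $\mathcal C'$ now has N outgoing and N incoming steps. The site σ(b) has i(b) outgoing and i′(b) incoming steps.

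Delete the steps from a site to itself, and cancel opposite steps on each link. The resulting current satisfies (a), and it satisfies (c) on $\mathcal C'$. For some k(b) ≥ 0, the site σ(b) emits i(b) − k(b) units and absorbs i′(b) − k(b) units.

It remains to connect σ(b) to b and to fill the layer $B_1$. Fix all coordinates except $x_1$ and $x_2$. If the slice of $B_1$ is not empty, it is a ring

$$|x_1-o_1|+|x_2-o_2|=r+1,\qquad r\ge0,$$

with 4(r + 1) sites. Go around it counterclockwise, and let y, y′ be consecutive sites.

If y and y′ lie in different quadrants, they are neighbors, and we send N units from y to y′. Otherwise they are opposite corners of a plaquette whose other corners are a site $b\in B_0$ and its image σ(b). Each $b\in B_0$ occurs in exactly one such plaquette. We put the following currents on its four links:

$$y\xrightarrow{\ i'(b)\ }b\xrightarrow{\ i(b)\ }y',\qquad\qquad y\xrightarrow{\ N-i'(b)\ }\sigma(b)\xrightarrow{\ N-i(b)\ }y'.\tag{20}$$

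Every ring site now emits and absorbs N units. The site b satisfies (b), and σ(b) emits and absorbs N − k(b) units in total. The new links are distinct from each other. They are also distinct from the links used before, because each has an end in $B_1$. Hence (a) still holds. ∎

The diagonal faces are what make (20) possible. They give every boundary site two links into the corridor, so a quark can enter and leave the site without retracing a link.

### C. The current as a Fourier coefficient

**Lemma 7.** *If Re z ≠ 0, then for the sets of Lemma 6,*

$$\max_{U_S\in\mathrm U(N)^S}|\det A|\ge e^{-c|\mathcal C|}\prod_B|m_B| .$$

*Proof.* At a corridor site x, reserve the rows and the columns of the first n(x) colors. In a block, reserve the rows $I_B$ and the columns $I'_B$. At each site, assign the outgoing units of current bijectively to the reserved rows, and the incoming units to the reserved columns. Every unit then selects a position in the matrix A, which we call a *strand*. Each reserved row and each reserved column contains exactly one strand.

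By (a), the strands on a link form a partial matching between the colors at its two ends. Extend it to a permutation. Take the link matrix to be the corresponding permutation matrix, with its nonzero entries replaced by independent phases. Do this for all links in S. We parametrize the phases so that the entry of A at a strand s is proportional to $\zeta_s$. The transposed entry is then proportional to $\zeta_s^{-1}$.

Consider the coefficient of $\prod_s\zeta_s$ in det A. It collects the permutations that use every strand and no transposed strand. The second condition follows from the first. Indeed, one end of each strand is a corridor site, so the transposed position lies in a reserved row or column. By (a), that row or column is occupied by a strand in a different position.

Up to a phase and at most $c|\mathcal C|$ factors $e^{\pm\mu}$, the coefficient is therefore the minor obtained by deleting all reserved rows and columns. All indices over the layers $B_1$ are reserved. This minor is thus block diagonal, and it equals

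$$\pm\prod_Bm_B\cdot\det A[Y,Y],$$

where Y is the set of unreserved corridor indices.

The last factor depends only on the phases that do not belong to strands. It is a Laurent polynomial with exponents in {−1, 0, 1} in each of them. Evaluate it with these entries of the link matrices set equal to $e^{-\mu}$ on temporal links and to 1 on all other links. Then A[Y,Y] − z is anti-Hermitian, so

$$|\det A[Y,Y]|\ge|\mathrm{Re}\,z|^{|Y|}.$$

Moving one variable back to a suitable point of the unit circle costs at most a factor $3e^{|\mu|}$. Finally, the maximum modulus of a trigonometric polynomial is at least the modulus of any Fourier coefficient. ∎

### D. Proof of Theorem 2

For G = SU(N), start from a configuration that attains the maximum in Lemma 7. Replace its links in S by elements of SU(N), one at a time. By (A2), each replacement costs at most a constant factor.

For both groups, Proposition 4 and Lemmas 5–7 now give

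$$\frac1V\log\max_{U_S\in G^S}|\det A|\ge f(z)-c\delta-\frac cK-\alpha-\bar\xi .$$

The constant c does not depend on δ or K. We take δ small and K large, and rename α. This proves (5). ∎

## VI. RESULTS AND EXAMPLES

### A. The limiting spectral density

We now prove Theorem 1. By (A) and the chain rule, the conditional density of the links in S, given all other links, is at most $\kappa^{|S|}$. Apply (A1) to these links successively, each time comparing with the value of that link at a point where |det A| is maximal. For s = 1/8 this gives

$$\Big\langle|\det A|^{-s}\ \Big|\ U_{S^c}\Big\rangle_\Lambda\le e^{cs|S|}\Big(\max_{U_S}|\det A|\Big)^{-s}.\tag{21}$$

By Jensen's inequality, (21) holds for all $0<s\le1/8$, and moreover

$$\big\langle\log|\det A|\big\rangle_\Lambda\ge\Big\langle\log\max_{U_S}|\det A|\Big\rangle_\Lambda-c|S| .$$

Theorem 2 therefore implies $\liminf\langle u(z)\rangle_\Lambda\ge f(z)$ for Re z ≠ 0. Since $u\le u_\epsilon$,

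$$\langle|u-f|\rangle_\Lambda\le\langle u_\epsilon-u\rangle_\Lambda+\langle|u_\epsilon-f_\epsilon|\rangle_\Lambda+(f_\epsilon-f).$$

The upper limit of the right side is at most $2(f_\epsilon-f)$. Letting ε ↓ 0 proves the first statement.

The functions u are logarithmic potentials of measures of mass N in a fixed disc. They are thus uniformly bounded in L² on compact sets of z. By uniform integrability, $\int\langle|u-f|\rangle_\Lambda\,d^2z\to0$ on every compact set. For smooth χ of compact support, the symmetry $z_k\to-z_k$ gives

$$\frac1V\sum_k\chi(z_k)=\frac2\pi\int u\,\partial_z\partial_{z^*}\chi\,d^2z .$$

This proves the second statement for such χ. Uniform approximation on the disc extends it to all continuous χ. ∎

### B. The quenched theory

For the Wilson plaquette action, (A) holds at every coupling, because each link belongs to a bounded number of plaquettes. Every local limit point of the torus measures is a translation invariant Gibbs state. If there is only one such state, it is ergodic [27], and (B) holds. Theorem 1 then applies without further assumptions. This is the case in particular at strong coupling [27,28].

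The theorem also applies to each ergodic Gibbs state ℙ at an arbitrary coupling. Sample the links $U_\nu(x)$ with x in a box from ℙ, regard them as a configuration on the torus, and apply a uniformly random translation. The resulting measures satisfy (A) and (B). In this sense every pure phase has a well-defined Dirac eigenvalue distribution, given by (4).

### C. Theories with conjugate quarks

Multiply the Wilson weight by

$$\prod_f\big|\det\big(D(\mu_f)+m_f\big)\big|^{n_f},\qquad n_f\ge0 .$$

This includes the phase quenched theories considered in [6], QCD at nonzero isospin chemical potential, and their rooted versions.

Let w be the total weight as a function of one link. By (A1) and Jensen's inequality, the Haar average of log w is at least log max w minus a constant that does not depend on the volume. A second use of Jensen's inequality bounds max w by a constant times ∫w. Hence (A) holds for all couplings, masses and chemical potentials, and Theorem 1 applies to these theories whenever (B) holds.

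### D. The replica limit

The density in [6] is defined through the limit n → 0 of

$$Z_n(z)=\big\langle|\det(D+z)|^{2n}\big\rangle_\Lambda .$$

We take n real. Positive n corresponds to fermionic valence quarks and negative n to bosonic ones.

**Corollary 8.** *Consider the quenched theory, with d, G and μ as in Theorem 1, at a coupling where the translation invariant Gibbs state is unique. For Re z ≠ 0,*

$$\lim_{n\to0}\ \limsup_\Lambda\Big|\frac1{2nV}\log Z_n(z)-f(z)\Big|=0,$$

*where n may approach zero from either side.*

*Proof.* The tangent functionals of the pressure are the translation invariant Gibbs states [27, Chs. 15 and 16]. Uniqueness therefore implies that, for every local function ξ,

$$\lim_{s\to0}\lim_\Lambda\frac1{sV}\log\big\langle e^{sV\bar\xi}\big\rangle_\Lambda=\langle\xi\rangle .\tag{22}$$

For n > 0, Jensen's inequality bounds $(2nV)^{-1}\log Z_n$ from below by $\langle u\rangle_\Lambda$, which tends to f. For the upper bound, use $u\le u_\epsilon$, approximate $u_\epsilon$ uniformly by the average of a local function, apply (22), and let ε ↓ 0.

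For n < 0, Jensen's inequality gives the upper bound. With $s=-2n\le1/8$, equations (21) and (5) give

$$Z_n\le e^{-sV(f-\alpha-c\alpha)}\big\langle e^{sV\bar\xi}\big\rangle_\Lambda .$$

By (22), the resulting lower bound tends to at least f − (2 + c)α, and α is arbitrary. ∎

## VII. CONCLUSIONS

Under assumptions (A) and (B), the staggered Dirac spectrum at nonzero chemical potential has a thermodynamic limit for U(N) and for SU(N) with N ≥ 3. The limit is determined by the infinite-volume gauge state through the regularized determinant of a quark and a conjugate quark. The fluctuations of a small fraction of the links already prevent small singular values from changing the free energy.

The result concerns the spectrum on the scale of the lattice cutoff. It gives no rate of convergence, and it does not decide whether ρ has a two-dimensional density. It requires a positive measure, so the complex unquenched density of [6] is outside its scope. Two-color QCD is not covered, because (A2) uses a third color. Wilson fermions would need a different construction, since their hopping matrices are not invertible.

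## APPENDIX A: THE DETERMINANT AS A FUNCTION OF ONE LINK

Take an arbitrary square matrix, and fix two disjoint sets x and y of N indices each. Add aU to the block (x,y) and $bU^{-1}$ to the block (y,x), where a and b are complex numbers. Call the result A(U), and put p(U) = det A(U). We prove

$$\int_G|p(U)|^{-1/8}\,dU\le c_N\Big(\max_G|p|\Big)^{-1/8},\tag{A1}$$

$$\max_{\mathrm U(N)}|p|\le c_N\max_{\mathrm{SU}(N)}|p|\qquad(N\ge3),\tag{A2}$$

with constants that depend only on N.

*Proof of (A1).* Let q be a Laurent polynomial in one variable with exponents between −2 and 2. It has at most four nonzero roots. On the unit circle,

$$\oint|\zeta-w|^{-1/2}|d\zeta|\le c\,(1+|w|)^{-1/2}.$$

Factorizing q and using Hölder's inequality, we get $\oint|q|^{-1/8}|d\zeta|\le c\,|q(1)|^{-1/8}$.

Let $U_*$ maximize |p| on G. By Weyl's integration formula we can write $U=U_*hth^{-1}$, where h is Haar distributed and t has a bounded density on the diagonal torus. For fixed h, the function p is a Laurent polynomial in the independent entries of t, with exponents between −2 and 2. Its value at t = 1 is $p(U_*)$. Applying the one-variable bound to each entry gives (A1). ∎

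*Proof of (A2).* Suppose that p(U) = 0 for an invertible U, and let ψ be a null vector of A(U). The link enters A(U)ψ only through $U\psi_y$ and $U^{-1}\psi_x$. Since N ≥ 3, there is a unit vector w orthogonal to both $\psi_y$ and $U^{-1}\psi_x$. The matrix $1+(\zeta-1)ww^\dagger$ fixes these two vectors. Therefore

$$p\big(U(1+(\zeta-1)ww^\dagger)\big)=0\qquad\text{for all }\zeta\ne0 .\tag{A3}$$

A minor of $U^{-1}$ is, up to sign, a complementary minor of U divided by det U. Hence $\det U\cdot p(U)$ is a polynomial of degree at most 2N in the entries of U, whatever the size of A.

Suppose (A2) fails. Then suitable multiples $q_n$ of such polynomials have maximum modulus one on U(N) and tend to zero uniformly on SU(N). A subsequence converges to a nonzero polynomial q that vanishes on SU(N), and hence on SL(N,ℂ). Since det U − 1 is irreducible, we can write

$$q=(\det U-1)^k\,r,$$

where k ≥ 1 and $r(U_0)\ne0$ for some $U_0\in\mathrm{SL}(N,\mathbb C)$.

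By Hurwitz's theorem, $q_n$ has zeros $U_n\to U_0$. Apply (A3) to them, and pass to a subsequence along which the unit vectors converge to some w. We find that q vanishes at $U_0(1+(\zeta-1)ww^\dagger)$ for all ζ ≠ 0. This matrix has determinant ζ, and r does not vanish at it when ζ is close to 1. This is a contradiction. ∎

## APPENDIX B: COEFFICIENTS OF STABLE POLYNOMIALS

We include the proof of the simple form of Gurvits' inequality [23] used in Lemma 6. Let 𝒫 be a stable polynomial with nonnegative coefficients, of degree at most r in each of n variables. For every multi-index k, the coefficient of $t^k$ satisfies

$$[t^k]\,\mathcal P\ \ge\ (r+1)^{-n}\inf_{t>0}\frac{\mathcal P(t)}{t^k}.\tag{B1}$$

By the Gauss–Lucas theorem, a partial derivative of a stable polynomial is stable or zero. By Hurwitz's theorem, the same is true after setting a variable equal to a real number. Hence the coefficient of any power of one variable is stable or zero.

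For n = 1, the polynomial $\sum_ic_it^i$ has only real roots. By Newton's inequalities its coefficients are log-concave, and their support is an interval. If $c_k=0$, then k lies outside this interval and the infimum is zero. If $c_k>0$, there is a t > 0 for which $c_kt^k$ is the largest of the r + 1 terms. In both cases (B1) holds.

For general n, fix positive values of $t_2,\dots,t_n$ and apply the case n = 1 to $t_1$. Then apply the induction hypothesis to the coefficient of $t_1^{k_1}$. ∎
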